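\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\monpd}{\textsc{Monotone $(2^-,\,t^+)$-Sat-$(p,\,d)$}}
\newcommand{\mons}{\textsc{Monotone $(2^-,\,t^+)$-Sat-$s$}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\cost}{\mathrm{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textsc{Monotone Sat} with negative 2-clauses has asymptotically the occurrence threshold of \textsc{$k$-Sat}.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\monpd\ is the satisfiability problem for formulae whose clauses consist of either two negative or $t$ positive literals over distinct variables, where each variable appears at most $p$ times unnegated and at most $d$ times negated. Equivalently, in a graph of maximum degree at most $d$, one seeks an independent set meeting each of some given $t$-sets, where no vertex lies in more than $p$ of them. Let $k=t/d$. We show that the largest $p$ for which all instances are satisfiable is
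\[
(1+o(1))\,\frac{2^{\lfloor k\rfloor}\,(1+k-\lfloor k\rfloor)}{\e k}
\]
as $k\to\infty$, uniformly in $d$. This is the asymptotic threshold for the number of appearances of a literal in \textsc{$k$-Sat}, interpolated linearly between the integers. For $t\geq3$, one further positive appearance makes the problem $\NP$-complete. In particular, for $p\geq 2$, the set size needed in an overlapping version of Haxell's theorem on independent transversals is $d(\log_2p+\log_2\log_2p+O(1))$.
\end{abstract}

\section{Introduction}

Restricted variants of the satisfiability problem are standard starting points for hardness proofs, so one would like to know how far a restriction can be pushed before hardness is lost. Darmann and D\"ocker \cite{DD16} proved that \textsc{3-Sat} stays $\NP$-complete if all clauses are monotone and no variable appears more than four times. With three appearances every instance is satisfiable \cite{Tov84}. Their proof passes through monotone formulae in which 2-clauses occur alongside longer clauses. Separate bounds on the positive and negative appearances in \textsc{Monotone 3-Sat} were studied later in \cite{DD21,dHVS26}. Here, we locate the boundary between triviality and hardness for monotone formulae that combine negative 2-clauses with long positive clauses.

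In an instance of \monpd, every clause consists of exactly two negative literals or of exactly $t$ positive literals, and the variables of a clause are distinct. Each variable appears in at most $p$ positive and at most $d$ negative clauses, where $d\geq1$. In \mons\ the clauses are of the same kind, and each variable appears at most $s$ times in total. Let $p^*(t,d)$ be the largest $p\geq0$, and $s^*(t)$ the largest $s$, for which all instances of the respective problem are satisfiable. We write
\[
k:=t/d \qquad\text{and}\qquad h(x):=2^{\lfloor x\rfloor}(1+x-\lfloor x\rfloor)\quad\text{for }x\geq0 .
\]
The function $h$ is increasing, and it satisfies $h(x+1)=2h(x)$ and $2^x\leq h(x)\leq2^{x+1}$.

We regard an instance as a pair $(G,\,\cS)$. The vertices of the graph $G$ are the variables, its edges are the negative clauses, and $\cS$ is the family of positive clauses. The instance is satisfiable if and only if some independent set of $G$ meets every member of $\cS$.

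Two boundary cases are well known. For $d=1$ the graph is a matching, and the two ends of an edge behave like complementary literals. This is \textsc{$k$-Sat} with at most $p$ appearances of each literal. The lopsided local lemma \cite{EL75,ES91} and a construction of Gebauer, Szab\'o and Tardos \cite{GST16} give $p^*(k,1)=(1+o(1))2^k/(\e k)$. For $p=1$ the sets are disjoint, and we ask for an independent transversal. Haxell \cite{Hax01} proved that $t\geq2d$ suffices, and Szab\'o and Tardos \cite{ST06} showed that this is best possible.

Neither method settles the general case. Giving each set its own copy of every vertex multiplies the degree by $p$, so Haxell's theorem only yields $p^*(t,d)\geq\lfloor k/2\rfloor$. A direct application of the local lemma to the random independent set used below loses a factor of order $d^3$, and gives nothing when $d$ is large compared with $k$.

In this paper, we prove that
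\begin{equation}\label{eq:main}
p^*(t,d)=(1+o(1))\,\frac{h(k)}{\e k}\qquad\text{as }k\to\infty,\text{ uniformly in }d.
\end{equation}
The upper bound is attained when $G$ is a disjoint union of copies of $K_{d,d}$, each of which imitates a boolean variable. So the main content of \eqref{eq:main} is that, asymptotically, no graph is worse. It follows that $s^*(t)=(1+o(1))\,t/\log_2t$, and that for $p\geq2$ Haxell's bound $2d$ is replaced by $d(\log_2p+\log_2\log_2p+O(1))$. For $t\geq3$, both problems are $\NP$-complete immediately above their thresholds. Jumps of this kind were found by Kratochv\'il, Savick\'y and Tuza \cite{KST93} (see also \cite{ZPS24}), and we use their padding argument.

For the lower bound in \eqref{eq:main} we take the local minima of a random labelling, as in the usual proof of the Caro--Wei bound (see \cite{AS16}). Our induction is modelled on the proof of the local lemma. The additional idea is to control the effect of deleting an edge, as well as that of deleting a set. This lets us condition on information about the labels at a cost that does not depend on $d$.

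\section{Satisfiability below the threshold}\label{sec:sat}

Let $\cI=(G,\,\cS)$ be an instance with vertex set $V$, where $p\geq1$. We write $N(v)$ for the neighbourhood of $v$ and $\partial C$ for the number of edges with exactly one end in $C$. Throughout this section $k$ is sufficiently large. All terms $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ and are uniform in $d$, $p$, the instance and the sets under consideration. Put
\[
M:=2\ln k,\qquad T:=M/d,\qquad \kappa:=10M^2/k,\qquad \eta:=k^{-1/4}.
\]

Give each vertex $v$ an independent label $X_v$, exponentially distributed with mean~1. Ties have probability zero and are ignored. A vertex $v$ is \emph{active} if $X_v\leq T$, which happens with probability at most $T$. It is \emph{chosen} if it is active and $X_v<X_u$ for all $u\in N(v)$. The chosen vertices form an independent set. A set of vertices is \emph{missed} if it contains no chosen vertex. Let $H(\cI)$ be the event that no member of $\cS$ is missed, and let $Z(\cI):=\Pr[H(\cI)]$. Our goal is to show $Z(\cI)>0$.

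\paragraph*{The probability of missing a set}

Fix $U\subseteq V$ with $x:=|U|/d\leq k$. Let each vertex $v$ ring at time $X_v$, and let $A_\tau$ be the set of vertices of $U$ none of whose neighbours has rung by time $\tau$. We stop the process when a vertex of the current set rings. Then $U$ is missed if and only if the process has not stopped by time $T$.

For $A\subseteq U$ and $u\in V$ put $\delta_u(A):=|N(u)\cap A|/d$. These numbers lie in $[0,1]$, and $\sum_u\delta_u(A)\leq|A|$. As long as the process runs, no vertex in or adjacent to the current set $A$ has rung. Hence the process is a Markov chain. It stops at rate $|A|$, and for each $u\notin A$ with $\delta_u(A)>0$ it jumps to $A\setminus N(u)$ at rate~1.

Suppose that every possible jump is given a factor $r(A,u)$ such that, for all $A$,
\begin{equation}\label{eq:factors}
0<r(A,u)\leq \e^{\delta_u(A)}\qquad\text{and}\qquad\sum_u\bigl(r(A,u)-1\bigr)\leq|A| ,
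\end{equation}
where the sum is over the jumps from $A$. Let $\Pi_\tau$ be the product of the factors of the jumps made up to time $\tau$. We claim that
\begin{equation}\label{eq:mart}
\Ex\bigl[\mathbf 1_{U\text{ missed}}\;\Pi_T\;\e^{|A_T|/d}\bigr]\leq \e^{2/k}.
\end{equation}

To see this, let $\varphi(\tau):=\ln\bigl(1+(\e-1)\e^{d\tau-M}\bigr)$. Then $\varphi(0)\leq2/k^2$, $\varphi(T)=1$ and $\varphi'=d(1-\e^{-\varphi})$. Let $F_\tau:=\Pi_\tau\exp(\varphi(\tau)|A_\tau|/d)$ while the process runs, and $F_\tau:=0$ afterwards. In state $A$, the expected rate of change of $F_\tau$ is $F_\tau$ times
\begin{equation}\label{eq:drift}
|A|(1-\e^{-\varphi})-|A|+\sum_u\bigl(r(A,u)\,\e^{-\varphi\delta_u(A)}-1\bigr).
\end{equation}
For $\delta\in[0,1]$ and $0<r\leq \e^\delta$, convexity gives
\[
r(\e^{-\varphi\delta}-\e^{-\varphi})\leq r(1-\delta)(1-\e^{-\varphi})\leq1-\e^{-\varphi},
\]
that is, $r\e^{-\varphi\delta}-1\leq(r-1)\e^{-\varphi}$. By \eqref{eq:factors}, the expression \eqref{eq:drift} is therefore at most zero. So $\Ex F_T\leq F_0\leq \e^{2/k}$, which is \eqref{eq:mart}.

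Now take $r(A,u):=1+\delta_u(A)$, which satisfies \eqref{eq:factors}. We have $\e^{|A_T|/d}\geq(1+1/d)^{|A_T|}$. So, if $U$ is missed, $\Pi_T\,\e^{|A_T|/d}$ is at least a product $\prod_i(1+\delta_i)$ with $\delta_i\in[0,1]$ and $\sum_i\delta_i=x$. Since $\ln(1+\delta)$ is concave, such a product is smallest when at most one $\delta_i$ differs from 0 and 1, and then it equals $h(x)$. This proves:

\begin{lemma}\label{lem:miss}
If $x=|U|/d\leq k$, then $\Pr[U\text{ missed}]\leq \e^{2/k}/h(x)$.
\end{lemma}

We record a consequence. Given $Y\subseteq V$, remove from $U$ the vertices of $Y$ and their neighbours. These are at most $2d|Y|$ vertices. Whether the remaining set is missed does not depend on the labels in $Y$. Hence Lemma~\ref{lem:miss} gives
\begin{equation}\label{eq:spread}
\Pr[U\text{ is missed and all of }Y\text{ is active}]\leq \e^{2/k}\,2^{-x}\,(4T)^{|Y|}.
\end{equation}

\paragraph*{Sets that are missed often}

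Next, we show that Lemma~\ref{lem:miss} can be close to tight only if most of $U$ consists of sides of approximate copies of $K_{d,d}$. Assume that
\begin{equation}\label{eq:often}
\Pr[U\text{ missed}]\geq2^{-x}\exp(-k^{1/4}).
\end{equation}
For $v\in A$ and $u\notin A$ define
\[
\gamma_A(v):=1-\frac1d\sum_{u'\in N(v)\setminus A}\delta_{u'}(A)
\qquad\text{and}\qquad
L(A,u):=\frac1d\sum_{v'\in N(u)\cap A}\gamma_A(v').
\]
Then $0\leq\gamma_A(v)\leq1$ and $0\leq L(A,u)\leq\delta_u(A)$. Moreover,
\[
\sum_{u\notin A}L(A,u)\leq\sum_{v\in A}\gamma_A(v)=|A|-\sum_{u\notin A}\delta_u(A)^2 .
\]
This time we take $r(A,u):=2^{\delta}\e^{L/20}$, where $\delta=\delta_u(A)$ and $L=L(A,u)$. Clearly $r(A,u)\leq \e^\delta$. The function $2^\delta-1-(4\delta+\delta^2)/5$ is convex on $[0,1]$ and vanishes at both ends, and $2^\delta(\e^{L/20}-1)\leq L/5$. Thus $r(A,u)-1\leq(4\delta+\delta^2+L)/5$, and summing over $u$ gives \eqref{eq:factors}.

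Consider a run in which $U$ is missed. Put $\gamma(v):=\gamma_A(v)$ if $v$ is removed by a jump from $A$, and $\gamma(v):=1$ if $v\in A_T$. Let $\Lambda:=\frac1d\sum_{v\in U}\gamma(v)$. As $\e\geq2\e^{1/20}$, we have $\Pi_T\,\e^{|A_T|/d}\geq2^x\e^{\Lambda/20}$. By \eqref{eq:mart} and \eqref{eq:often}, there is such a run with
\[
\Lambda\leq21k^{1/4}.
\]
Fix this run. Let $U=A^0\supset A^1\supset\dots\supset A^n=A_T$ be the sets it visits, and put
\[
D_i:=A^{i-1}\setminus A^i,\qquad \alpha_{u,i}:=\delta_u(D_i),\qquad a_i:=\frac{|D_i|}d,\qquad b_i:=\frac1d\sum_{u\notin U}\alpha_{u,i}^2 .
\]
Each $D_i$ lies in a neighbourhood, so $0<a_i\leq1$. Also $\alpha_{u,i}\leq a_i$ and $\frac1d\sum_u\alpha_{u,i}\leq a_i$, whence $b_i\leq a_i^2$.

We bound $\sum_ib_i$ from below. Using $2\alpha_{u,i}\,\delta_u(A^{i-1})=\alpha_{u,i}^2+\delta_u(A^{i-1})^2-\delta_u(A^i)^2$ and $\sum_u\delta_u(U)^2\leq|U|$, we obtain
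\[
x-\Lambda=\frac1d\sum_i\sum_{u\notin A^{i-1}}\alpha_{u,i}\,\delta_u(A^{i-1})\leq\frac1{2d}\sum_i\sum_{u\in V}\alpha_{u,i}^2+\frac x2 .
\]
To discard the terms with $u\in U$, charge each edge inside $U$ to an end that is removed no later than the other end, or to either end if both lie in $A_T$. A vertex $v$ is charged at most $d\gamma(v)$ times. So $U$ spans at most $d^2\Lambda$ edges, and
\[
\frac1d\sum_i\sum_{u\in U}\alpha_{u,i}^2\leq\frac1d\sum_{u\in U}\delta_u(U)\leq2\Lambda .
\]
The last two displays give $\sum_ib_i\geq x-4\Lambda$.

Call $i$ \emph{good} if $b_i\geq(1-\eta^2)a_i$, and let $g$ be the sum of $a_i$ over the good indices. Then $x-4\Lambda\leq g+(1-\eta^2)(x-g)$, so
\[
x-g\leq4\Lambda/\eta^2\leq84k^{3/4}.
\]
For a good index $i$, the inequality $b_i\leq a_i^2$ gives $a_i\geq1-\eta^2$. Let $B_i$ be the set of all $u\notin U$ with $\alpha_{u,i}\geq1-\eta$. These sets are pairwise disjoint, and counting edges gives $|B_i|\leq|D_i|/(1-\eta)$. If $\beta_id^2$ edges join $D_i$ to $B_i$, then $b_i\leq\beta_i+(1-\eta)(a_i-\beta_i)$, and hence $\beta_i\geq(1-\eta)a_i$. So at most $\eta d^2$ edges at $D_i$ do not lead to $B_i$. At most $\eta d|B_i|\leq2\eta d^2$ edges at $B_i$ do not lead to $D_i$. Keeping only the good indices, we arrive at:

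\begin{lemma}\label{lem:structure}
Let $x=|U|/d\leq k$ and assume \eqref{eq:often}. Then there are pairwise disjoint sets $C_j=D_j\cup B_j$, $1\leq j\leq m$, with $D_j\subseteq U$ and $B_j\cap U=\emptyset$, such that
\begin{enumerate}
\item[(a)] $(1-\eta)d\leq|D_j|\leq d$ and $|B_j|\leq|D_j|/(1-\eta)$;
\item[(b)] every vertex of $B_j$ has at least $(1-\eta)d$ neighbours in $D_j$;
\item[(c)] $\partial C_j\leq3\eta d^2$;
\item[(d)] at most $84k^{3/4}d$ vertices of $U$ lie in none of the sets $D_j$.
\end{enumerate}
\end{lemma}

\paragraph*{Robust instances and queries}

A \emph{subinstance} of $\cI$ is obtained by deleting some edges of $G$ and some members of $\cS$, possibly none. We call $\cI$ \emph{robust} if the following holds for each of its subinstances:
\begin{enumerate}
\item[(R1)] deleting one set multiplies $Z$ by at most $\exp(1/(kp))$;
\item[(R2)] deleting one edge multiplies $Z$ by at most $\exp(\kappa/d^2)$.
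\end{enumerate}
An instance without sets has $Z=1$. So every robust instance has $Z>0$.

A \emph{query} of a nonempty set $C\subseteq V$ returns the value $\min(T,\,\min_{v\in C}X_v)$. If $C$ contains an active vertex, it also returns the vertex of $C$ with the smallest label. An \emph{exploration} makes a bounded number of queries, each determined by the vertices that the earlier ones returned. If it queries the sets $Q_1,\,Q_2,\,\dots$ and $K$ is the set of returned vertices, we define
\[
\cost:=\frac{|K|}k+\frac{\kappa}{d^2}\sum_i\partial Q_i .
\]

Let $\cI$ be robust, and condition on the answers to an exploration. Let $\sigma_v$ be the largest value returned for a set containing $v$, with $\sigma_v:=0$ if there is none. The answers say precisely that $X_v=\sigma_v$ for $v\in K$ and $X_v>\sigma_v$ for $v\notin K$. Put $X'_v:=X_v-\sigma_v$ for $v\notin K$, and give each $v\in K$ a fresh exponential label $X_v'$. By memorylessness, the labels $X'$ are conditionally independent and exponential with mean~1.

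Obtain $\cI'$ from $\cI$ by deleting the sets that meet $K$ and the edges $uv$ with $\sigma_u\neq\sigma_v$. These are at most $p|K|$ sets and at most $\sum_i\partial Q_i$ edges. Hence $Z(\cI')\leq \e^{\cost}Z(\cI)$.

Suppose that $v\notin K$ is chosen in $\cI$ under $X$, and let $u$ be a neighbour of $v$ in $\cI'$. Then $\sigma_u=\sigma_v<X_v<X_u$, so $u\notin K$ and $X_v'<X_u'$. Also $X'_v\leq X_v\leq T$. Thus $v$ is chosen in $\cI'$ under $X'$. Consequently, $H(\cI)$ for $X$ implies $H(\cI')$ for $X'$, and
\[
\Pr[H(\cI)\mid\text{answers}]\leq Z(\cI')\leq \e^{\cost}Z(\cI).
\]
Averaging over the answers yields:

\begin{lemma}\label{lem:query}
If $\cI$ is robust and the answers to an exploration determine whether $U$ is missed, then
\[
\Pr[U\text{ missed}\mid H(\cI)]\leq\Ex\bigl[\mathbf 1_{U\text{ missed}}\;\e^{\cost}\bigr].
\]
\end{lemma}

\paragraph*{An exploration of small cost}

Let $k-2\leq x=|U|/d\leq k$. We construct an exploration that determines whether $U$ is missed and satisfies
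\begin{equation}\label{eq:goal}
\Ex\bigl[\mathbf 1_{U\text{ missed}}\;\e^{\cost}\bigr]\leq\frac{\e+o(1)}{h(x)} .
\end{equation}
If \eqref{eq:often} holds, take $C_1,\,\dots,\,C_m$ from Lemma~\ref{lem:structure}. Otherwise put $m:=0$.

In the first phase, we start with $R:=U$ and query each $C_j$.
\begin{itemize}
\item If no vertex is returned, we remove $D_j$ from $R$.
\item If a vertex $u\in B_j$ is returned, we remove $D_j\cap N(u)$ from $R$.
\item If a vertex of $D_j$ is returned, we remove nothing and call $j$ \emph{wrong}.
\end{itemize}
No removed vertex is chosen. Since $m\leq k/(1-\eta)$, this phase costs at most $m/k+3\kappa\eta m\leq1+o(1)$.

In the second phase, we query $\{v\}$ for each $v\in R$. Whenever $v$ is active and has a neighbour, we also query $N(v)$. This reveals which vertices of $R$ are chosen, and hence whether $U$ is missed. Write $\act(R)$ for the number of active vertices in $R$. As $\partial\{v\}\leq d$, $\partial N(v)\leq d^2$ and $2/k\leq\kappa$, the two phases together satisfy
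\begin{equation}\label{eq:cost}
\cost\leq1+o(1)+\kappa|R|/d+2\kappa\act(R).
\end{equation}

Call an event \emph{negligible} if its probability is at most $2^{-k}\exp(-k^{1/5})$. We first check that a negligible event contributes only $o(2^{-k})$ to the expectation in \eqref{eq:goal}. By \eqref{eq:cost}, we always have $\cost\leq2+10M^2+2\kappa\act(U)$. Further, $\Ex\,\e^{\act(U)}\leq\exp((\e-1)T|U|)\leq \e^{2kM}$. Hence the outcomes with $\act(U)>4kM$ contribute at most
\[
\e^{2+10M^2}\;\Ex\,\e^{\act(U)-3kM}=o(2^{-k}).
\]
On all other outcomes $\cost=O(M^3)=o(k^{1/5})$, and the assertion follows.

If \eqref{eq:often} fails, the event that $U$ is missed is itself negligible, and \eqref{eq:goal} holds. So assume \eqref{eq:often}. Let $W$ be the number of wrong indices and $w:=\lceil k^{4/5}\rceil$. We show that two events are negligible.

\emph{The event that $U$ is missed and $W>w$.} Let $G_0$ be the subgraph formed by the edges that leave some $C_j$. By (c), it has at most $4k^{3/4}d^2$ edges. If $U$ is missed and $j$ is wrong, then the returned vertex of $D_j$ is active but not chosen. It has a neighbour with a smaller label, which must be active and lie outside $C_j$. So, on our event, the active vertices induce in $G_0$ a graph with more than $w$ non-isolated vertices. A minimal edge set covering these vertices is a star forest with at least $w/2$ edges.

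Let $\lambda:=1/(4M)$, and let $\Sigma$ be the sum of $\lambda^{|\Phi|}$ over all edge sets $\Phi$ of $G_0$ that form a star forest and cover only active vertices. Every subset of such an edge set is again of this kind. So $\Sigma\geq(1+\lambda)^{w/2}\geq\exp(w/(16M))$ on our event. On the other hand, a star forest is specified by a set of centres and a nonempty set of edges at each centre. It has one vertex for each centre and one for each edge. Since $4T\lambda=1/d$, inequality \eqref{eq:spread} gives
\begin{align*}
\Ex[\mathbf 1_{U\text{ missed}}\,\Sigma]
&\leq \e^{2/k}\,2^{-x}\prod_{u\in V}\Bigl(1+4T\bigl((1+1/d)^{\deg_{G_0}(u)}-1\bigr)\Bigr)\\
&\leq \e^{2/k}\,2^{-x}\exp\Bigl(\frac{8T}d\sum_{u\in V}\deg_{G_0}(u)\Bigr)
\leq \e^{2/k}\,2^{-x}\exp(64Mk^{3/4}).
\end{align*}
By Markov's inequality, the event is negligible.

\emph{The event that $W\leq w$ and $\act(R)>k^{9/10}$.} The indices are wrong independently of each other, because the sets $C_j$ are disjoint. By (a), the probability that $j$ is not wrong is at most
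\[
\e^{-T|D_j|}+\frac{|B_j|}{|C_j|}\leq\frac1k+\frac1{2-\eta}\leq\frac12+\eta .
\]
By (a) and (d), we have $m=k+O(k^{3/4})$. Therefore
\[
\Pr[W\leq w]\leq\binom mw\Bigl(\frac12+\eta\Bigr)^{m-w}\leq2^{-k}\exp\bigl(O(Mk^{4/5})\bigr).
\]
Condition on answers to the first phase with $W\leq w$. By (a), (b) and (d),
\begin{equation}\label{eq:R}
|R|\leq(84k^{3/4}+\eta m+w)\,d\leq2k^{4/5}d .
\end{equation}
At most $w$ vertices of $R$ have been returned. The others are active independently, each with probability at most $T$. So the conditional expectation of $\e^{\act(R)}$ is at most $\exp(O(Mk^{4/5}))$. By Markov's inequality, our event has probability at most $2^{-k}\exp(O(Mk^{4/5})-k^{9/10})$, and it is negligible.

If $U$ is missed and neither event occurs, then \eqref{eq:cost} and \eqref{eq:R} give $\cost\leq1+o(1)$. So the expectation in \eqref{eq:goal} is at most $\e^{1+o(1)}\Pr[U\text{ missed}]+o(2^{-k})$. Now \eqref{eq:goal} follows from Lemma~\ref{lem:miss} and $h(x)\leq2^{k+1}$. Combined with Lemma~\ref{lem:query}, this establishes:

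\begin{lemma}\label{lem:cond}
If $\cI$ is robust and $k-2\leq|U|/d\leq k$, then
\[
\Pr[U\text{ missed}\mid H(\cI)]\leq\frac{\e+o(1)}{h(|U|/d)} .
\]
\end{lemma}

\paragraph*{The induction}

Fix $\varepsilon\in(0,1)$, let $k$ be large in terms of $\varepsilon$, and assume $p\leq(1-\varepsilon)h(k)/(\e k)$. Let $y:=(\e+o(1))/h(k)$, with the uniform error term of Lemma~\ref{lem:cond}. Then
\[
py\leq\frac{1-\varepsilon/2}k\qquad\text{and}\qquad y\leq\frac\varepsilon2 .
\]
We prove that every instance $\cI$ is robust, by induction on its total number of edges and sets. All proper subinstances are robust by the induction hypothesis. It remains to verify (R1) and (R2) for deletions from $\cI$ itself.

Let $\cJ$ be obtained by deleting a set $S$. Lemma~\ref{lem:cond}, applied to $\cJ$, gives
\[
\frac{Z(\cI)}{Z(\cJ)}=1-\Pr[S\text{ missed}\mid H(\cJ)]\geq1-y\geq\exp\Bigl(-\frac y{1-y}\Bigr)\geq\exp\Bigl(-\frac1{kp}\Bigr).
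\]
This is (R1).

Now let $\cJ$ be obtained by deleting an edge $uv$. Obtain $\cJ'$ from $\cJ$ by deleting all edges and all sets that contain $u$ or $v$. Then $H(\cI)\subseteq H(\cJ)\subseteq H(\cJ')$. As $\cJ$ is robust,
\[
Z(\cJ')\leq\exp(2/k+2\kappa/d)\,Z(\cJ)=(1+o(1))\,Z(\cJ).
\]
For each of the at most $2p$ sets $S\in\cS$ that contain $u$ or $v$, let $U_S:=S\setminus(N(u)\cup N(v))$, with neighbourhoods taken in $\cI$. Then $|U_S|\geq t-2d$, and $U_S$ contains neither $u$ nor $v$. Its vertices have the same neighbours in $\cI$, $\cJ$ and $\cJ'$.

Suppose that $H(\cJ)$ holds and $H(\cI)$ fails. Only $u$ and $v$ can be chosen in $\cJ$ without being chosen in $\cI$, and this requires both of them to be active. Moreover, some set $S$ containing $u$ or $v$ is missed in $\cI$, so $U_S$ is missed. Neither this last event nor $H(\cJ')$ depends on $X_u$ or $X_v$. Applying Lemma~\ref{lem:cond} to $\cJ'$, and using $h(k-2)=h(k)/4$, we get
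\begin{align*}
Z(\cJ)-Z(\cI)&\leq\sum_ST^2\,\Pr[U_S\text{ missed}\mid H(\cJ')]\;Z(\cJ')\\
&\leq2p\,T^2\cdot4y\,(1+o(1))\,Z(\cJ)\leq\frac{9M^2}{kd^2}\,Z(\cJ).
\end{align*}
For large $k$ we have $1-9M^2/(kd^2)\geq\exp(-\kappa/d^2)$, and (R2) follows. So $\cI$ is robust, and in particular $Z(\cI)>0$. We have obtained:

\begin{theorem}\label{the:sat}
For every $\varepsilon>0$ there is a $k_0$ such that the following holds for all positive integers $t$ and $d$ with $k=t/d\geq k_0$. If $p\leq(1-\varepsilon)h(k)/(\e k)$, then every instance of \monpd\ is satisfiable.
\end{theorem}

\section{Hardness above the threshold}

\paragraph*{Unsatisfiable instances}

We combine the trees of \cite{GST16} with complete bipartite graphs, which are also the building blocks in \cite{ST06}. All trees are finite and rooted, and each inner node has two children. For a node $\nu$, let $\ell_i(\nu)$ be the number of leaves of the subtree rooted at $\nu$ whose distance from $\nu$ is at most $i$. An \emph{$(i,D)$-tree} is a tree in which all leaves have depth at least $i$ and $\ell_i(\nu)\leq D$ for all nodes $\nu$. Gebauer, Szab\'o and Tardos \cite{GST16} proved that $(i,D)$-trees exist with $D=(2/\e+o(1))\,2^i/i$ as $i\to\infty$.

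Write $k=n+\theta$ with $n=\lfloor k\rfloor$, so that $\theta d$ is an integer. Take an $(n-1,D)$-tree with $D=(1+o(1))\,2^n/(\e n)$. Replace each leaf of the complete binary tree of depth two by a copy of it. In the resulting tree all leaves have depth at least $n+1$, and $\ell_{n-1}(\nu)\leq D$ still holds for all nodes. Summing over the children of $\nu$, if it has any, shows that $\ell_n(\nu)\leq2D$.

For each node $\nu$ other than the root, create a set $V_\nu$ of $d$ new variables. For each pair of siblings $\nu,\,\nu'$, add the clauses $\{\bar v,\,\bar v'\}$ with $v\in V_\nu$ and $v'\in V_{\nu'}$. Every variable now appears $d$ times negated. For each leaf $\nu_0$, with successive ancestors $\nu_1,\,\nu_2,\,\dots$, add a positive clause consisting of $V_{\nu_0}\cup\dots\cup V_{\nu_{n-1}}$ and $\theta d$ variables of $V_{\nu_n}$. This clause has size $t$. The leaves that share the ancestor $\nu_n$ take their $\theta d$ variables from $V_{\nu_n}$ one after another, in cyclic order. Then the number of positive appearances of a variable of $V_\nu$ is at most
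\[
\ell_{n-1}(\nu)+\bigl\lceil\theta\,(\ell_n(\nu)-\ell_{n-1}(\nu))\bigr\rceil\leq(1-\theta)D+2\theta D+1=(1+o(1))\,\frac{h(k)}{\e k}.
\]

If an assignment satisfies the negative clauses, every inner node has a child $\nu$ such that all of $V_\nu$ is false. Following such children from the root, we reach a leaf whose positive clause is violated. So the instance is unsatisfiable. (The complete binary tree of depth $n+1$ gives an unsatisfiable instance in the same way, so $p^*$ and $s^*$ are always finite.) Together with Theorem~\ref{the:sat}, this gives our main result:

\begin{theorem}\label{the:main}
For every $\varepsilon>0$ there is a $k_0$ such that all positive integers $t$ and $d$ with $k=t/d\geq k_0$ satisfy
\[
(1-\varepsilon)\,\frac{h(k)}{\e k}\leq p^*(t,d)\leq(1+\varepsilon)\,\frac{h(k)}{\e k}.
\]
\end{theorem}

\paragraph*{The reduction}

Fix $t\geq3$, and fix bounds $(p,\,d)$ or $s$ that admit an unsatisfiable instance. Take one that is minimal under the deletion of clauses. It has a positive clause, since otherwise we could set all variables false. Let $z$ be a variable of this clause, and let $\mathcal C_z$ consist of the other clauses. Then $\mathcal C_z$ is satisfiable, it forces $z$ to be false, and $z$ may appear unnegated once more.

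If all variables appear at most twice, Hall's theorem assigns to each clause a variable of its own, and the formula is satisfiable. So our bounds satisfy $p+d\geq3$ or $s\geq3$, respectively.

We reduce from the satisfiability problem for clauses of size at most three in which each literal appears at most twice. This is $\NP$-complete by Tovey \cite{Tov84}. First we make the given formula monotone.
\begin{itemize}
\item If $p\geq2$, or if the total is bounded by $s$, we create a variable for each literal and a negative 2-clause for each pair of complementary literals.
\item If $p=1$, and hence $d\geq2$, we create a variable for each appearance of a literal and a negative 2-clause for each pair of complementary appearances.
\end{itemize}
In both cases each original clause becomes the positive clause on the corresponding new variables. The result is equisatisfiable and respects the bounds on appearances. Finally, we extend each positive clause to size $t$ by copies of $z$, adding a copy of $\mathcal C_z$ on new variables for each of them. This preserves satisfiability and the bounds. As $\mathcal C_z$ has constant size, the reduction is polynomial. Membership in $\NP$ is clear, so we conclude:

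\begin{theorem}\label{the:jump}
Let $t\geq3$ and $d\geq1$ be fixed. Then \monpd\ is $\NP$-complete for every $p>p^*(t,d)$, and \mons\ is $\NP$-complete for every $s>s^*(t)$.
\end{theorem}

\paragraph*{The total number of appearances}

Fix $\varepsilon\in(0,1)$ and let $t$ be large. For $d=\lfloor(1-\varepsilon)t/\log_2t\rfloor$ we have $k\geq(1+\varepsilon)\log_2t$. Theorem~\ref{the:main} then gives $p^*(t,d)\geq t\geq d$, so $s^*(t)\geq d$. For $d=\lceil(1+\varepsilon)t/\log_2t\rceil$ we still have $k\to\infty$, and Theorem~\ref{the:main} gives $p^*(t,d)\leq2^k\leq t^{1/(1+\varepsilon)}=o(d)$. Hence $s^*(t)\leq d+p^*(t,d)=(1+o(1))d$. With Theorem~\ref{the:jump}, this shows:

\begin{corollary}
For $t\geq3$, all instances of \mons\ are satisfiable if $s\leq s^*(t)$, and the problem is $\NP$-complete otherwise. As $t\to\infty$, we have $s^*(t)=(1+o(1))\,t/\log_2t$.
\end{corollary}

\paragraph*{Overlapping independent transversals}

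Let $p\geq2$ and $\mu:=\log_2p+\log_2\log_2p$. Then $\mu\geq1$ and $p/2\leq2^\mu/\mu\leq p$. We apply Theorem~\ref{the:main} with $\varepsilon=1/2$, and let $c\geq k_0$ be a sufficiently large integer constant. For $k=\lceil\mu\rceil+c$ we get
\[
p^*(kd,d)\geq\frac{2^k}{2\e k}\geq\frac{2^c\,p}{4\e(c+2)}\geq p .
\]
For $k=\lfloor\mu\rfloor-c$, either $k<k_0$ and $\mu$ is bounded, or $p^*(kd,d)\leq2^k/k\leq2^{-c}(c+2)\,p<p$. Since larger sets can be shrunk to any required size, we deduce:

\begin{corollary}
Let $d\geq1$ and $p\geq2$. Let $t$ be the least integer with the following property: whenever a graph has maximum degree at most $d$, and $\cS$ is a family of vertex sets of size at least $t$ with each vertex in at most $p$ of them, some independent set meets all members of $\cS$. Then
\[
t=d\,(\log_2p+\log_2\log_2p+O(1)),
\]
where the implied constant is absolute.
\end{corollary}

\section{Conclusion}

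For monotone formulae with negative 2-clauses and positive $t$-clauses, we have located the jump from trivial to $\NP$-complete up to a factor $1+o(1)$ as $t/d\to\infty$, uniformly in $d$. The result extends the theorem of Gebauer, Szab\'o and Tardos from matchings to arbitrary graphs of bounded degree.

The formula is asymptotic, and it does not give the exact analogue of Haxell's bound $2d$ for a small value such as $p=2$. The proof of Theorem~\ref{the:sat} does not provide an efficient algorithm for finding a satisfying assignment. It also uses that the negative clauses have size two, so it does not determine the threshold for \textsc{Monotone $k$-Sat}, where all clauses have the same size.

\end{document}
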